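\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\texttt{Fed-PE}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\TT}{\intercal}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}}

\title{Federated Linear Contextual Bandits without Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret and communication
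guarantee for \alg, the federated phased elimination algorithm of Huang, Wu, Yang
and Shen (2021). The main step is to bound the value of a multi-client G-optimal
design, which was originally done through an equivalence theorem for
pseudo-determinants. We instead average the iterates of a multiplicative update.
The sharp bound follows from a telescoping product, the Cauchy--Schwarz inequality
and the AM--GM inequality. The same argument computes a $2$-approximate design in
$\lceil\log_2K\rceil$ iterations for $K$ arms, whatever the dimension and the number
of clients. It also covers the shared parameter case, for which the original paper
left an efficient design algorithm to future work.
\end{abstract}

\section{Introduction}

In a federated bandit problem, many clients learn at once and pool what they learn
through a server. \citet{HWYS} introduced a model in which $M$ clients face
different $K$-armed bandits, whose mean rewards are linear in common
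$d$-dimensional parameters. Their main theorem states that an algorithm called
\alg{} has regret $\tilde O(\sqrt{dKMT})$ over $T$ rounds, with communication
logarithmic in $T$. A proof of this theorem has three tasks.
\begin{itemize}
\item \textbf{Design.} Show that the clients can divide their pulls so that their
largest normalized prediction variances add up to at most $dK$.
\item \textbf{Confidence.} Show that, with high probability, all confidence
intervals are valid at once.
\item \textbf{Elimination.} Convert the widths of these intervals into regret.
\end{itemize}
The third task is routine. Most of the original proof is spent on the first two.

\myparagraph{Main contributions.}
First, we settle the design task with an explicit recursion and two chains of
inequalities (Lemma~\ref{lem:design}). The argument uses no determinant, derivative,
auxiliary optimization problem or minimax theorem. All weights stay positive, so the
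rank constraint of the design problem holds automatically.

Second, we reduce the confidence task to one sub-Gaussian vector in $\Rb^d$ per arm
and phase (Lemma~\ref{lem:bad}). One moment bound then gives both confidence radii of
\citet{HWYS}, with their constants. Together with the usual elimination step, this
proves the theorem for the same algorithm and tuning.

Finally, the recursion is itself an algorithm with an explicit rate, for both
disjoint and shared parameters. No separate solver or convergence analysis is needed.

\myparagraph{Notations.}
We write $\|x\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\TT Vx}$, and $U^\dagger$
for the pseudo-inverse of $U$. Euler's number is $\mathrm e$.

\section{Related Works}

\myparagraph{Optimal design.}
For one client, the design bound is due to \citet{KW}. A multi-client design has a
prescribed marginal on the clients, and for such marginally restricted designs an
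equivalence theorem goes back to \citet{CT}. These works and \citet{HWYS} maximize a
determinant and use the first-order condition at the maximizer. That route can be
shortened by working on the span of the features, but it still needs the maximizer
and the derivative, and it does not construct the design. Variance bounds of this kind
can also be derived from a minimax theorem, as in \citet{Dudik}. The greedy
construction of \citet{Zanette} for stochastic contexts uses a determinant potential
and loses logarithmic factors.

\myparagraph{Multiplicative algorithms.}
The update we use is not new. For one client it is the classical multiplicative
algorithm \citep{STT}. Versions with a prescribed marginal are studied by
\citet{MTL} and \citet{Harman}; \citet{HB} refer to renormalization for such designs
as a heuristic supported by numerical evidence.

The closest argument to ours is that of \citet{CCLY} for the John ellipsoid, which is
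the one-client case (see \citet{Li26} for recent work on that problem). The idea of
averaging the iterates and telescoping is theirs. In their setting the normalizer of
the update is a constant. With several clients, each has its own normalizer, which
changes at every step, and only the sum over clients is constant. Our observation is
that one more use of AM--GM makes this sum sufficient. We also obtain the
log-convexity they need from Cauchy--Schwarz, without computing a Hessian.

\myparagraph{Phased elimination.}
Our elimination step is the standard one \citep[Chapter~22]{LS} and follows
\citet{HWYS}. The auxiliary Gaussian vector in Lemma~\ref{lem:bad} is also a known
device, used by \citet{HKZ} and \citet{HWYS}. Table~\ref{tab} compares the two proofs.
None of the cited results is assumed below.

\begin{table}[ht]
\small\centering
\caption{Comparison of the proofs}\label{tab}
\begin{tabular}{p{2.2cm}p{6.8cm}p{4.7cm}}
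\toprule
Task & \citet{HWYS} & This work\\
\midrule
Design bound & Limit formulas for pseudo-inverses, Jacobi's formula, gradient and
concavity of the log pseudo-determinant, lifting to $\Rb^{dK}$, equivalence theorem
& Cauchy--Schwarz and AM--GM (Lemma~\ref{lem:design})\\[2pt]
Computing a design & Block coordinate ascent with its own convergence proof; no
rate; disjoint case only & The same lemma; ratio $K^{1/m}$ after $m$ steps; both
cases\\[2pt]
Confidence & Scalar variance bound, spectrum of a client-indexed matrix,
determinantal moment bound & One moment bound in $\Rb^d$ (Lemma~\ref{lem:bad})\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

\myparagraph{Clients and rewards.}
There are $M$ clients and $K\ge2$ arms. In round $t$, client $i$ chooses an arm
$a_{i,t}$ and observes $y_{i,t}=r_{i,a_{i,t}}+\eta_{i,t}$, where
$r_{i,a}=x_{i,a}^\TT\theta_a$. The features $x_{i,a}\in\Rb^d$ are known to client
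$i$, and the parameters $\theta_a\in\Rb^d$ are unknown. Put
$e_{i,a}=x_{i,a}/\|x_{i,a}\|$.

\myparagraph{Communication model.}
The clients are synchronized and exchange messages only with a server. Each scalar
sent in either direction costs one unit.

\begin{assump}\label{ass}
For all $i$ and $a$, $\|\theta_a\|\le s$ and $0<\ell\le\|x_{i,a}\|\le L$. The noises
are drawn independently across clients and rounds and are $1$-sub-Gaussian:
$\Eb\exp(\mu\eta_{i,t})\le\exp(\mu^2/2)$ for all $\mu\in\Rb$.
\end{assump}

With $a_i^*$ a best arm of client $i$, the regret is
$R(T)=\sum_{i=1}^M\sum_{t=1}^T(r_{i,a_i^*}-r_{i,a_{i,t}})$.

\section{Federated Linear Contextual Bandits: Disjoint Parameter Case}

\subsection{Challenges}

The regret of a client is governed by the \emph{largest} prediction variance among
its active arms. What is easy to control is the \emph{average} variance under its own
sampling distribution, because these averages add up to a trace. We therefore want a
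design in which every client's maximum is close to its average. The clients cannot be
treated one at a time, since moving the pulls of one changes the variances of the
others.

\subsection{Federated Phased Elimination (\alg) Algorithm}

We recall the algorithm. Its inputs are a radius $\alpha$ and integers
$f^1,f^2,\dots$; the superscript is the phase. In phase $p$, client $i$ has a set
$\Ac_i^p$ of active arms, and $\Rc_a^p=\{i:a\in\Ac_i^p\}$. It explores arm $a$ in a
set $\Tc_{i,a}^p$ of $f_{i,a}^p$ rounds.

Phase $0$ is the initialization. It has $\Ac_i^0=[K]$ and $f_{i,a}^0=1$, and consists
of these $K$ pulls followed by step 4 below. Each phase $p\ge1$ lasts $f^p+K$ rounds
and has four steps.
\begin{enumerate}
\item \emph{Arm elimination.} For $a\in\Ac_i^{p-1}$, client $i$ computes
$\hat r_{i,a}^p=x_{i,a}^\TT\hat\theta_a^p$ and
$u_{i,a}^p=\alpha\|x_{i,a}\|_{V_a^p}/\ell$. With $\hat a$ a maximizer of
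$\hat r_{i,a}^p$, it reports
\[
\Ac_i^p=\{a\in\Ac_i^{p-1}:\ \hat r_{i,a}^p+u_{i,a}^p\ge
\hat r_{i,\hat a}^p-u_{i,\hat a}^p\}.
\]
This set contains $\hat a$.
\item \emph{Design.} The server takes a solution $\pi^p$ of \eqref{eq:design} below
and sends $f_{i,a}^p=\lceil f^p\pi_{i,a}^p\rceil$ to client $i$.
\item \emph{Exploration.} Client $i$ pulls each $a\in\Ac_i^p$ exactly $f_{i,a}^p$
times and fills the rest of the phase with $\hat a$.
\item \emph{Aggregation.} For each explored arm, client $i$ uploads
$\hat\theta_{i,a}^p=\frac1{f_{i,a}^p}\sum_{t\in\Tc_{i,a}^p}
y_{i,t}\,x_{i,a}/\|x_{i,a}\|^2$. The server broadcasts
\begin{equation}\label{eq:agg}
V_a^{p+1}=\Big(\sum_{i\in\Rc_a^p}f_{i,a}^p\,e_{i,a}e_{i,a}^\TT\Big)^\dagger,\qquad
\hat\theta_a^{p+1}=V_a^{p+1}\sum_{i\in\Rc_a^p}f_{i,a}^p\,\hat\theta_{i,a}^p .
\end{equation}
\end{enumerate}
Terms with $f_{i,a}^p=0$ are omitted. The server needs $e_{i,a}$ only up to sign and
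gets it by normalizing $\hat\theta_{i,a}^0$. If that vector is zero, we let the client
send the direction.

\subsection{Multi-client G-optimal Design}\label{sec:design}

Fix a phase and drop its index. Pairs $(i,a)$ range over $a\in\Ac_i$. Let $S_a$ be the
span of $\{e_{i,a}\}_{i\in\Rc_a}$, and let $D=\sum_a\dim S_a\le dK$. For nonnegative
weights $w=(w_{i,a})$ define
\[
U_a(w)=\sum_{i\in\Rc_a}w_{i,a}e_{i,a}e_{i,a}^\TT,\qquad
g_{i,a}(w)=e_{i,a}^\TT U_a(w)^\dagger e_{i,a},\qquad
G(w)=\sum_{i=1}^M\max_{a\in\Ac_i}g_{i,a}(w).
\]
The weights are \emph{rank-preserving} if each $U_a(w)$ has range $S_a$. Strictly
positive weights always are. Let $\Cc$ be the set of rank-preserving $\pi$ with
$\sum_a\pi_{i,a}=1$ for every $i$. The design problem is
\begin{equation}\label{eq:design}
\text{minimize } G(\pi)\quad\text{over }\pi\in\Cc .
\end{equation}

To find a good design, start from $w^{(0)}_{i,a}=1/|\Ac_i|$ and repeatedly multiply
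each weight by its variance, renormalizing within each client:
\begin{equation}\label{eq:update}
w_{i,a}^{(\tau+1)}=\frac{w_{i,a}^{(\tau)}\,g_{i,a}(w^{(\tau)})}{\lambda_i^{(\tau)}},
\qquad
\lambda_i^{(\tau)}=\sum_{a\in\Ac_i}w_{i,a}^{(\tau)}\,g_{i,a}(w^{(\tau)}).
\end{equation}
A weight starts at $1/K$ or more and never exceeds $1$. So no arm can keep a variance
much above its client's average $\lambda_i^{(\tau)}$ for long.
Appendix~\ref{app:design} turns this into the following bound.

\begin{lemma}\label{lem:design}
For every $m\ge1$, the average $\bar w=\frac1m\sum_{\tau=0}^{m-1}w^{(\tau)}$ lies in
$\Cc$ and satisfies $G(\bar w)\le K^{1/m}D$. Hence $\inf_{\Cc}G\le D\le dK$.
\end{lemma}

\subsection{Theoretical Analysis of \alg}

The following is the main theorem of \citet{HWYS}, under the conventions of its
complete version there: geometric $f^p$, their choice of $\alpha$, and
$K=O(\sqrt T)$.

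\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\delta\in(0,1)$. Then \alg{} communicates
$O(Md^2K\log T)$ scalars and, with probability at least $1-\delta$,
\[
R(T)=O\Big(\frac L\ell
\sqrt{dKMT\big(\log(K(\log T)/\delta)+\min\{d,\log M\}\big)}\Big).
\]
\end{theorem}

Appendix~\ref{app:main} states the parameters and constants and gives the proof.

\begin{remark}\label{rem:approx}
The proof uses only that $\pi^p\in\Cc$ and $G(\pi^p)\le dK$. If the server uses
$\bar w$ with $m=\lceil\log_2K\rceil$ instead, then $G\le2dK$, and the regret bound
grows by a factor of at most $\sqrt2$. This design takes $O(Kd^2(M+d)\log K)$
arithmetic operations.
\end{remark}

\section{Federated Linear Contextual Bandits: Shared Parameter Case}

When all $\theta_a$ equal one vector $\theta$, \citet{HWYS} pool the arms. Both sums
in \eqref{eq:agg} then run over all active pairs $(i,a)$, and $U=\sum_aU_a$ replaces
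$U_a$ in the definition of $g_{i,a}$. Their solver does not apply to this design
problem, but the recursion \eqref{eq:update} does. We obtain their regret bound with
an explicitly computed design.

\begin{theorem}\label{thm:shared}
Let Assumption~\ref{ass} hold with a shared parameter and $K=O(\sqrt T)$. Run the
pooled algorithm with the design $\bar w$ for $m=\lceil\log_2K\rceil$, tuned as in
Appendix~\ref{app:shared}. It communicates $O((dK+d^2)M\log T)$ scalars and, with
probability at least $1-\delta$,
\[
R(T)=O\Big(\frac L\ell
\sqrt{dMT\big(\log((\log T)/\delta)+\min\{d,\log MK\}\big)}\Big).
\]
\end{theorem}

\section{Discussion and Conclusion}

The guarantee for \alg{} depends on the value of the multi-client G-optimal design,
and that value can be bounded without the equivalence to determinant maximization.
Averaging a multiplicative update gives the bound and computes a design at the same
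time. We make no claim about the unaveraged iterates. Also, $\bar w$ has full support,
so it does not address the question of sparse designs raised by \citet{HWYS}.

\appendix

\section{Analysis of the Multi-client G-optimal Design}\label{app:design}

Let $w$ be rank-preserving. On $S_a$, the matrix $U_a(w)$ is positive definite and
$U_a(w)^\dagger$ is its ordinary inverse. Hence $g_{i,a}(w)>0$, and
\begin{gather}
\sum_{i,a}w_{i,a}\,g_{i,a}(w)
=\sum_a\operatorname{trace}\big(U_a(w)^\dagger U_a(w)\big)=D,\label{eq:trace}\\
(e_{i,a}^\TT v)^2\le g_{i,a}(w)\cdot v^\TT U_a(w)v\qquad\text{for all }v\in S_a,
\label{eq:cs}
\end{gather}
where \eqref{eq:cs} is the Cauchy--Schwarz inequality.

\begin{proof}[Proof of Lemma~\ref{lem:design}]
By induction, the weights $w^{(\tau)}$ are strictly positive and sum to one at each
client. So all iterates and their average $\bar w$ lie in $\Cc$. Sums and products
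over $\tau$ below run from $0$ to $m-1$.

Fix $(i,a)$. Put $\bar g=g_{i,a}(\bar w)$ and $v=U_a(\bar w)^\dagger e_{i,a}$, so that
\[
\bar g=e_{i,a}^\TT v=v^\TT U_a(\bar w)v=\frac1m\sum_\tau v^\TT U_a(w^{(\tau)})v .
\]
Apply \eqref{eq:cs} to each $w^{(\tau)}$, take the geometric mean, and use AM--GM:
\[
\bar g^{\,2}\le\Big(\prod_\tau g_{i,a}(w^{(\tau)})\Big)^{1/m}
\Big(\prod_\tau v^\TT U_a(w^{(\tau)})v\Big)^{1/m}
\le\Big(\prod_\tau g_{i,a}(w^{(\tau)})\Big)^{1/m}\,\bar g .
\]
By \eqref{eq:update},
$g_{i,a}(w^{(\tau)})=\lambda_i^{(\tau)}w_{i,a}^{(\tau+1)}/w_{i,a}^{(\tau)}$, so the
product telescopes. Since $w_{i,a}^{(m)}\le1$ and $w_{i,a}^{(0)}\ge1/K$, a second use
of AM--GM gives
\[
\bar g\le\Big(\frac{w_{i,a}^{(m)}}{w_{i,a}^{(0)}}\prod_\tau\lambda_i^{(\tau)}\Big)^{1/m}
\le K^{1/m}\cdot\frac1m\sum_\tau\lambda_i^{(\tau)} .
\]
The right side does not depend on $a$, and $\sum_i\lambda_i^{(\tau)}=D$ for every
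$\tau$ by \eqref{eq:trace}. Maximizing over $a$ and summing over $i$ gives
$G(\bar w)\le K^{1/m}D$. Let $m\to\infty$ for the last claim.
\end{proof}

\begin{remark}
The bound is sharp: a maximum is at least an average, so \eqref{eq:trace} gives
$G\ge D$ on $\Cc$. The infimum is also attained, as step 2 of the algorithm
presupposes. Indeed, along a minimizing sequence with $G\le2D$, \eqref{eq:cs} gives
$(e_{i,a}^\TT v)^2\le2D\,v^\TT U_av$ for $v\in S_a$. This passes to a limit point and
makes $U_a$ positive definite on $S_a$ there. So the limit point lies in $\Cc$, on
which $G$ is continuous.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{theorem}[Complete version of Theorem~\ref{thm:main}]\label{thm:full}
Let $f^p=cn^p$ for $p\ge1$, with fixed integers $c\ge1$ and $n\ge2$, and let
$T=\sum_{p=1}^H(f^p+K)$. Set $\alpha=\min\{\alpha_1,\alpha_2\}$, where
\[
\alpha_1^2=2\log(2MKH/\delta),\qquad
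\alpha_2^2=2\log(KH/\delta)+d\log(k\mathrm e),
\]
and $k>1$ is any number with $kd\ge\alpha_2^2$. Under Assumption~\ref{ass}, with
probability at least $1-\delta$,
\begin{equation}\label{eq:full}
R(T)\le4\alpha\frac L\ell\sqrt{dKM}
\left(\frac{\sqrt{n^2-n}}{\sqrt n-1}\sqrt T+\frac K{\sqrt{cn}-\sqrt c}+cn+K\right).
\end{equation}
For the least admissible $k$ and $K=O(\sqrt T)$, the regret and communication have the
orders stated in Theorem~\ref{thm:main}.
\end{theorem}

As in \citet{HWYS}, the horizon consists of phases $1,\dots,H$. Counting the
initialization would add at most $2sLMK$ to the regret. The term $cn+K$ is the cost of
phase $1$. It is missing from the explicit bound printed in that paper;
Remark~\ref{rem:first} shows that a correction is necessary.

The bad event is
\[
\Ec=\big\{\,|\hat r_{i,a}^p-r_{i,a}|\ge u_{i,a}^p\ \text{ for some }p\in[H],\
i\in[M],\ a\in\Ac_i^{p-1}\big\}.
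\]
Write $N^p=(f_{i,a}^p)$ for the pull counts of phase $p$, viewed as weights on the
active pairs of that phase. Thus $V_a^{p+1}=U_a(N^p)^\dagger$. These weights are
rank-preserving, because $N^0$ is all ones and $N^p\ge f^p\pi^p$ entrywise for
$p\ge1$.

\subsection{Bound the Probability of the Bad Event}

\begin{lemma}\label{lem:bad}
$\Pb[\Ec]\le\delta$.
\end{lemma}

\begin{proof}
Fix $p$ and $a$, and condition on the history before the pulls of phase $p-1$. This
fixes the active sets and schedule of that phase, and hence $U=U_a(N^{p-1})$ and
$V=U^\dagger$. The noises of the phase are independent of this history. Define
\[
z=V^{1/2}\sum_{j\in\Rc_a^{p-1}}\ \sum_{t\in\Tc_{j,a}^{p-1}}
\frac{\ell\,\eta_{j,t}}{\|x_{j,a}\|}\,e_{j,a}\ \in\Rb^d .
\]
Since $\ell\le\|x_{j,a}\|$ and $V^{1/2}UV^{1/2}$ is an orthogonal projection,
\begin{equation}\label{eq:mgf}
\Eb\exp(h^\TT z)\le\exp\big(\tfrac12h^\TT V^{1/2}UV^{1/2}h\big)\le\exp(\|h\|^2/2)
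\qquad\text{for all }h\in\Rb^d .
\end{equation}
By \eqref{eq:agg}, $\hat\theta_a^p=VU\theta_a+V^{1/2}z/\ell$. For $i\in\Rc_a^{p-1}$,
the vector $x_{i,a}$ lies in the range of $U$, so $x_{i,a}^\TT VU=x_{i,a}^\TT$ and
\[
\hat r_{i,a}^p-r_{i,a}=\frac{\|x_{i,a}\|_V}{\ell}\,v_i^\TT z,\qquad
\text{where }v_i=\frac{V^{1/2}x_{i,a}}{\|x_{i,a}\|_V}\text{ is a unit vector.}
\]
Thus the interval of client $i$ fails exactly when $|v_i^\TT z|\ge\alpha$. By a union
bound over $(p,a)$, it suffices to show that
$\Pb[\exists i:|v_i^\TT z|\ge\alpha]\le\delta/(KH)$.

\emph{(i) $\alpha=\alpha_1$.} Use \eqref{eq:mgf} with $h=\pm\alpha v_i$, Markov's
inequality and a union bound. The probability is at most
$2M\exp(-\alpha^2/2)=\delta/(KH)$.

\emph{(ii) $\alpha=\alpha_2$.} The event implies $\|z\|\ge\alpha$. Let $\beta=1-1/k$,
and let $\xi$ be an independent standard Gaussian vector in $\Rb^d$. Integrating the
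second expression below over $\xi$ gives the first, and integrating it over $z$ with
\eqref{eq:mgf} gives the inequality:
\[
\Eb\exp(\beta\|z\|^2/2)=\Eb\exp(\sqrt\beta\,\xi^\TT z)
\le\Eb\exp(\beta\|\xi\|^2/2)=k^{d/2}.
\]
As $\alpha^2\le kd$, we have $\beta\alpha^2\ge\alpha^2-d$. Markov's inequality gives
$\Pb[\|z\|\ge\alpha]\le(k\mathrm e)^{d/2}\exp(-\alpha^2/2)=\delta/(KH)$.
\end{proof}

\subsection{Bound the Regret under the Good Event}

\begin{lemma}\label{lem:phase}
Put $f^0=1$. Outside $\Ec$, the regret of phase $p\in[H]$ is at most
$4\alpha\frac L\ell\sqrt{dKM}\,(f^p+K)/\sqrt{f^{p-1}}$.
\end{lemma}

\begin{proof}
Fix a client $i$, drop the indices $i,p$ from $r,\hat r,u$, and let
$\bar u_i=\max_{a\in\Ac_i^{p-1}}u_a$. If $a^*=a_i^*$ lies in $\Ac_i^{p-1}$, then
$\hat r_{a^*}+u_{a^*}\ge r_{a^*}\ge r_{\hat a}\ge\hat r_{\hat a}-u_{\hat a}$. So, by
induction, $a^*$ is never eliminated. Every arm $a$ pulled in phase $p$ lies in
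$\Ac_i^p$, and therefore
\[
r_a\ge\hat r_a-\bar u_i\ge\hat r_{\hat a}-3\bar u_i
\ge\hat r_{a^*}-3\bar u_i\ge r_{a^*}-4\bar u_i .
\]
Since $u_{i,a}^p\le\alpha\frac L\ell\sqrt{g_{i,a}(N^{p-1})}$, Cauchy--Schwarz bounds
the total regret in each of the $f^p+K$ rounds by
\[
4\sum_i\bar u_i\le4\alpha\frac L\ell\sqrt{M\,G(N^{p-1})}.
\]
It remains to check that $G(N^q)\le dK/f^q$ for $q\ge0$. For $q=0$, \eqref{eq:trace}
gives $G(N^0)\le\sum_{i,a}g_{i,a}(N^0)\le dK$. For $q\ge1$, we have
$U_a(N^q)\succeq f^qU_a(\pi^q)$, and both matrices are positive definite on $S_a$.
Inverting them there and using Lemma~\ref{lem:design} gives
$G(N^q)\le G(\pi^q)/f^q\le dK/f^q$.
\end{proof}

\subsection{Put Pieces Together}

By Lemmas~\ref{lem:bad} and~\ref{lem:phase}, we need only sum
$(f^p+K)/\sqrt{f^{p-1}}$. The term $p=1$ equals $cn+K$. The others satisfy
\[
\sum_{p=2}^H\frac{cn^p+K}{\sqrt{cn^{p-1}}}
\le\sqrt c\,n\,\frac{n^{H/2}-1}{\sqrt n-1}+\frac K{\sqrt{cn}-\sqrt c}
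\le\frac{\sqrt{n^2-n}}{\sqrt n-1}\sqrt T+\frac K{\sqrt{cn}-\sqrt c},
\]
because $n^{H/2}-1\le\sqrt{n^H-1}$ and $cn(n^H-1)\le(n-1)T$. This proves
\eqref{eq:full}.

For the order of $\alpha$, let $b=\log(KH/\delta)\ge\log2$. The value $k=2+4b/d$ is
admissible, since $\log k\le k/2$ gives $\alpha_2^2\le2b+d+kd/2=kd=4b+2d$. For this or
any smaller admissible $k$, we get $\alpha^2\le4b+2\min\{d,\log M\}$. With
$H\le\log_2T$ and $K=O(\sqrt T)$, the bound \eqref{eq:full} has the claimed order.

In each of the $H+1$ phases, a client sends $O(dK)$ scalars and receives $O(d^2K)$.
The total is $O(Md^2K\log T)$. This proves Theorems~\ref{thm:full}
and~\ref{thm:main}.\qed

\begin{remark}\label{rem:first}
Without the term $cn+K$, the bound \eqref{eq:full} is false for large $c$. Take
$M=d=H=1$, $K=n=2$, $\delta=0.1$, both features equal to $1$, $L=\ell=1$,
$(\theta_1,\theta_2)=(1,0)$, and standard Gaussian noise. Then $2<\alpha<3$. By
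Chebyshev's inequality, with probability at least $7/9$ the two initial rewards differ
by at most $4$, so both arms survive. The optimal design is then uniform, and
$R(T)\ge c$. But $T=2c+2$, so the other terms of \eqref{eq:full} are $O(\sqrt c)$.
For fixed $c$ and $n$, the extra term changes the bound by at most a constant factor.
\end{remark}

\section{\alg{} for Shared Parameter Case}\label{app:shared}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Use the parameters of Theorem~\ref{thm:full}, but with
$\alpha_2^2=2\log(H/\delta)+d\log(k\mathrm e)$ and $k=2+4\log(H/\delta)/d$. As above,
$\alpha_2^2\le kd$. Replace every $U_a$ by $U=\sum_aU_a$ and every $S_a$ by
$S=\sum_aS_a$. Then \eqref{eq:cs} is unchanged, and the left side of \eqref{eq:trace}
equals $\operatorname{trace}(U^\dagger U)=\dim S$. So the proof of
Lemma~\ref{lem:design} applies with $D=\dim S\le d$ and gives $G(\bar w)\le2d$.

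In Lemma~\ref{lem:bad}, let the sum defining $z$ run over all exploration pulls of the
phase. There is now one vector $z$ per phase, tested against at most $MK$ unit
vectors. Both cases give failure probability at most $\delta/H$ per phase.
Lemma~\ref{lem:phase} and \eqref{eq:full} follow with $\sqrt{2dM}$ in place of
$\sqrt{dKM}$, and $\alpha^2\le4\log(H/\delta)+2\min\{d,\log(2MK)\}$. In each phase a
client sends $O(dK)$ scalars and receives $O(d^2+K)$.
\end{proof}

\end{document}
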